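# Two-Way Relay Networks: Iterative Joint Decoding, Edge Types and the Limits of Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timo, Lechner, Ong and Johnson exchange correlated sources through a relay by concatenating a syndrome code with a channel code. They found numerically that tuning the codes for a range of operating points costs performance at the design point. We prove that better component codes cannot eliminate this tradeoff. The model has a doubly symmetric binary source, a binary-input Gaussian downlink, arbitrary linear components with optimal soft decoders, and a random interleaver with $K$ edge types on the bin index. The gap between the density-evolution region and the Shannon region is bounded below by a positive function of $K$ and the uplink rate. For types of equal size, the least gap decays polynomially in $K$. With one type and codes that are asymptotically optimal at the design point, lowering the source entropy by $s$ compensates for only $O(s^{1+\eta})$ bits of lost capacity, for some $\eta>0$, instead of $s$ bits. With erasure side information, the best such gain is $\exp(-\Theta(1/s))$.

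## I. Introduction

Suppose that two nodes hold correlated binary strings and wish to swap them through a relay. Each node sends a Slepian-Wolf bin index of rate $r$ on its own uplink, and the relay broadcasts a codeword that depends on both indices. Let $h$ be the conditional entropy of one source given the other, and let $c$ be the downlink capacity. By the results of Timo, Lechner, Ong and Johnson [1], the limit of reliable exchange is

$$h<\min\{r,c\}. \tag{1}$$

Separate source and channel decoding attains the *design point* $(h,c)=(r,r)$, and with it the rectangle $h<r<c$. An optimal joint decoder, in the manner of Tuncel [2], attains all of (1) with a single pair of codes. If the entropy falls by $s$, then the downlink may lose $s$ bits of capacity.

In [1, Sec. IV], this robustness is pursued with low-density parity-check (LDPC) codes and an iterative decoder that passes soft information across the bin index. Codes optimised for the design point cover only part of (1). A channel code optimised for a range of sources follows the limit more closely, but it loses at the design point [1, Example 3]. One may hope that better degree distributions, or entirely different components, would remove this tradeoff.

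We prove that they cannot. Our model keeps two features of the design in [1]: the codes are linear, and their decoders exchange bitwise messages through a randomly interleaved bin index. The components may otherwise be arbitrary, each is decoded optimally, and the number of iterations is unlimited. Even so, approaching all of (1) requires the number of edge types on the bin index to grow without bound.

The reason is a deadlock next to the design point. Just below its threshold, a good channel code leaves a constant amount of noise on its message bits. The source decoder now has spare redundancy, but it can use almost none of it while the bin index is that noisy.

*Paper Outline:*

- **Section II:** We define the decoder and state the three main theorems.
- **Section III:** We give a bound for each component and combine them to prove the converses. The two longer proofs are in the appendices.
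- **Section IV:** We construct codes that prove the achievability assertions.

*Notation:* Information is measured in bits. Bits are elements of $\mathbb F_2$ in matrix products and signs $\pm1$ elsewhere. The subscript $\sim j$ omits coordinate $j$. The rate $r\in(0,1)$ is fixed, and $\lesssim$, $\gtrsim$ hide positive constants that depend only on $r$. BMS means binary-input memoryless symmetric. For a uniform bit $U$ and an observation $O$, the *squared bias* is $\pi=\mathbb E[\mathbb E[U|O]^2]=1-\operatorname{mmse}(U|O)$. It satisfies

$$\pi/2\le I(U;O)\le \pi. \tag{2}$$

## II. Iterative Joint Decoding

### A. Setup

Nodes 1 and 2 hold the two halves $\mathbf W,\mathbf V\in\mathbb F_2^n$ of a doubly symmetric binary source (DSBS) with crossover probability $\rho<1/2$. Node 1 computes a bin index $\mathbf B=\mathbf W\mathtt H^{\mathrm T}$ of $m\le rn$ bits, which the relay receives without error. Node 2 does likewise. The relay broadcasts the sum of linear encodings of the two indices. After cancelling its own contribution, Node 2 observes

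$$\mathbf Y_t=\sqrt t\,\mathbf X+\mathbf N,\qquad \mathbf X=\mathbf B\mathtt G,$$

where $\mathbf N$ is standard Gaussian noise of length $n$. The two directions are mirror images, so we treat only Node 2. We assume that $\mathtt H$ has no zero row and $\mathtt G$ has no zero column.

Let $C(t)$ be the capacity of this channel, and define $t_0$ by $C(t_0)=r$. The *operating point* is $(h,c)=(H(W|V),C(t))\in(0,1)^2$. The decoder knows it, and the encoders do not.

Partition $\{1,\dots,m\}$ into *types* $\mathcal J_1,\dots,\mathcal J_K$. Take $N$ copies of each component code, and join them by a uniformly random permutation of the $Nm$ bin bits that preserves types. The decoder runs the sum-product algorithm, with each copy of a component treated as a single factor. Each component therefore computes exact posterior probabilities.

As $N\to\infty$, the computation graph of any fixed number of rounds becomes a tree, and density evolution gives the error probability [3]. It tracks BMS channels $\mathsf a_k^{(\ell)}$ and $\mathsf b_k^{(\ell)}$, starting from useless channels $\mathsf a_k^{(0)}$. With $J$ uniform on $\mathcal J_k$, round $\ell$ is as follows.

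- *Channel decoder:* $\mathsf b_k^{(\ell)}$ is the channel from $B_J$ to $(J,\mathbf Y_t,\mathbf O_{\sim J})$. Here $\mathbf B$ is uniform, and $\mathbf O$ observes its bits independently through the channels $\mathsf a^{(\ell-1)}$ of their types.
- *Source decoder:* $\mathsf a_k^{(\ell)}$ is the channel from $B_J$ to $(J,\mathbf V,\mathbf O_{\sim J})$. Here $\mathbf B=\mathbf W\mathtt H^{\mathrm T}$, and $\mathbf O$ uses the channels $\mathsf b^{(\ell)}$.

Let $P_{\rm DE}$ be the limit, as $\ell\to\infty$, of the least bit error probability in estimating $\mathbf W$ from the source decoder's data $(\mathbf V,\mathbf O)$. Every step is monotone under channel degradation.

**Definition 1.** A *scheme with $K$ types* is a sequence of component pairs and partitions, with $n\to\infty$, in which each fraction $|\mathcal J_k|/m$ tends to a limit $w_k>0$. It is *balanced* if every $w_k=1/K$.

**Definition 2.** The *region* $\mathcal D$ of a scheme is the set of operating points at which $P_{\rm DE}\to0$. Its *gap* $\Delta$ is the infimum of those $\delta>0$ for which $\mathcal D$ contains every point with $h+\delta\le\min\{r,c\}$.

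### B. Main Results

The constants $A,\beta>0$ and $\eta\in(0,1]$ below depend only on $r$. The first theorem limits what a scheme that is good at the design point can do nearby.

**Theorem 1.** Let $\delta,s,d\in(0,r)$, and suppose that the region of a scheme contains both $(r-\delta,r)$ and $(r-s,r-d)$. For $w\in(0,1]$, let $\zeta$ be the sum of those $w_k$ that are smaller than $w$. Then

$$d\le A\,w^{-5}\,(\delta+\zeta+s^{1+\eta}). \tag{3}$$

In particular, $d\le A(\delta+s^{1+\eta})$ when there is one type.

**Theorem 2.** Every scheme with $K$ types has $\Delta\ge\exp(-e^{AK})$. The infimum $\Delta_K$ of the gaps of balanced schemes with $K$ types satisfies

$$A^{-1}K^{-\beta}\le\Delta_K\le 4K^{-1/3}.$$

Thus a number of equal types that is polynomial in $1/\Delta$ is both necessary and sufficient.

For one type, the largest gain that costs nothing at the design point is

$$g(s)\triangleq\inf_{\delta\in(0,r)}\ \sup\big\{d:\ \text{some one-type scheme has }(r-\delta,r),(r-s,r-d)\in\mathcal D\big\}.$$

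The limit (1) would allow $g(s)=s$. We also define $g$ for *erasure side information*, where $\mathbf V$ is obtained by erasing each bit of $\mathbf W$ independently with probability $h$.

**Theorem 3.** For all sufficiently small $s>0$,

$$\begin{aligned}
e^{-A/s}&\le g(s)\le A\,s^{1+\eta} &&\text{for the DSBS},\\
e^{-A/s}&\le g(s)\le e^{-1/(As)} &&\text{for erasure side information}.
\end{aligned}$$

### C. Remarks

*LDPC ensembles:* Take long typical members of two LDPC ensembles as the components. Belief propagation inside a component is one way to form its messages, and exact posteriors can only be better. The converses therefore apply to the ensembles of [1], which have $K=1$, for every choice of degree distributions. They also allow any number of edge types inside either component.

*Scope:* The converses concern iterative decoding across the bin index. They do not cover other decoders or other graphs for the same codes. The constants are not optimised, so they do not predict the size of the loss seen in [1]. Our constructions use dense random components. We do not determine the true exponent of $\Delta_K$, or the exact order of $g(s)$ for the DSBS.

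*Universal iterative decoding:* Etesami and Shokrollahi [4] proved a non-universality result for Raptor codes. For correlated sources sent over two unknown channels, Yedla, Pfister and Narayanan proved that LT codes are not universal [5]. They then enlarged the decodable region by staggering [6] and, numerically, by spatial coupling [7]. The degrees that uncoupled LDPC ensembles need in order to approach capacity are studied in [8]. These works concern particular code families. We know of no earlier bound for this source-channel problem that holds for all linear components.

*Extrinsic information:* For erasure channels, the area theorem [9] gives $d\le s$, which is just (1). The result of Peleg, Sanderovich and Shamai [10], used in [1], shows that an optimal source code offers no extrinsic information when $s=0$. Lemma 3 shows that, from a noisy bin index, it also offers none to first order in $s$. Lemma 2 is related to the cliff effect that Roozbehani and Polyanskiy [11] proved for systematic linear codes on the erasure channel.

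*Concavity:* Lemmas 2 and 4 use known joint concavity properties of Gaussian and erasure observations [12], [13]. Kireeva and Mourrat [14] showed that such concavity fails for general channels. For the DSBS we prove a substitute, inequality (15), which is the main technical step.

## III. Converse Bounds

### A. The Design Point

**Lemma 1.** Suppose that $(r-\delta,r)\in\mathcal D$ and $\epsilon\ge2\delta$. For all large $n$,

$$I(\mathbf B;\mathbf Y_{t_0})\ge(r-\epsilon)n\quad\text{for uniform }\mathbf B, \tag{4}$$

$$m-H(\mathbf W\mathtt H^{\mathrm T}|\mathbf V)\le\epsilon n\quad\text{at }h=r. \tag{5}$$

*Proof:* Consider the system of $N$ copies at $(r-\delta,r)$. For large $n$, suitable $\ell$ and $N$, and some interleaver, its bit error probability is as small as we wish. Fano's inequality then gives

$$I(\mathbf W^N;\mathbf Y^N|\mathbf V^N)\ge(r-2\delta)nN.$$

The left side is at most $NH(\mathbf W\mathtt H^{\mathrm T}|\mathbf V)$, which is nondecreasing in $h$. This proves (5).

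The left side is also at most the sum of the input-output mutual informations of the $N$ channel blocks. Each is concave in the input law and invariant under translation of the input, so it is maximised by uniform $\mathbf B$. This proves (4). ∎

### B. Channel Coding

Below the design capacity, every large set of message bits stays noisy unless the decoder receives substantial help. The next lemma is proved in Appendix A.

**Lemma 2.** There is a constant $\kappa_0\in(0,1)$, depending only on $r$, with the following property. Let $\mathbf B$ be uniform and satisfy (4). Let $|\mathcal J|\ge un>0$ and $C(t)=r-d<r$. Let $\mathbf O$ be conditionally independent of $\mathbf Y_t$ given $\mathbf B$. If

$$\epsilon n+I(\mathbf B;\mathbf O)\le\kappa_0u^2dn,$$

then

$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}\operatorname{mmse}(B_j|\mathbf Y_t,\mathbf O)\ge\kappa_0u^{3/2}.$$

### C. Source Coding

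Let $\mathbf B=\mathbf W\mathtt H^{\mathrm T}$, and let $S$ contain each bin position independently with probability $y$. Define the *redundancy* and its average by

$$D(y)\triangleq\mathbb E|S|-H(\mathbf B_S|\mathbf V,S),\qquad \bar D\triangleq\int_0^1D(y)\,dy.$$

The derivative of $D$ is the total extrinsic information,

$$D_y=\sum_j\big[1-H(B_j|\mathbf V,\mathbf B_{S\setminus j},S)\big]. \tag{6}$$

This sum is nondecreasing in $y$, so $D$ is convex.

At $h=r-s$, a good source code has $D(1)\approx sn$. The next lemma, proved in Appendix B, shows that erasures destroy almost all of this redundancy when $s$ is small.

**Lemma 3.** For the DSBS, there is an $\eta\in(0,1]$, depending only on $r$, such that (5) implies $\bar D\lesssim(\epsilon+s^{1+\eta})n$ at $h=r-s$.

**Lemma 4.** For erasure side information, (5) implies $D(y)\le(\epsilon+y^{1/\lambda})n$ at $h=r-s$, where

$$\lambda=1-\frac{\ln(1-r+s)}{\ln(1-r)}\lesssim s.$$

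*Proof:* Write $h=1-e^{-x}$ and $y=e^{-\tau}$. Choose each column of $\mathtt H$ with probability $1-e^{-x}$, and each unit vector of $\mathbb F_2^m$ with probability $1-e^{-\tau}$. Then $D$ equals $m$ minus the expected rank of the chosen vectors.

This expected rank is concave in $(x,\tau)$ [13]. Indeed, give each vector its own parameter. The Hessian is minus the expectation of the $0/1$ matrix marking pairs of vectors that are nonzero and parallel modulo the chosen span. That matrix is block diagonal with all-ones and zero blocks, so it is positive semidefinite.

Let $x_0=-\ln(1-r)$. Then $(x,\tau)=(1-\lambda)(x_0,0)+\lambda(0,\tau/\lambda)$. At the two endpoints, $D$ is at most $\epsilon n$ and equal to $my^{1/\lambda}$, respectively. ∎

### D. Combining the Components

*Proof of Theorem 1:* Put $\epsilon=2\delta+\zeta$. Suppose that $d>A'w^{-5}(\epsilon+s^{1+\eta})$ for a large constant $A'$. We show that decoding fails at $(r-s,r-d)$. Since $d<1$ and $\eta\le1$,

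$$\epsilon\le w^5/A',\qquad s^2\le w^5/A'. \tag{7}$$

Call a type *large* if $w_k\ge w$, and let $\mathcal T$ be the union of the other types. For large $n$, Lemma 1 applies and $|\mathcal T|\le\epsilon n$. Also, (4) gives $m\ge(r-\epsilon)n$, so every large type has at least $un$ bits, where $u=rw/2$. Put $\gamma=\kappa_0u^{3/2}/2$.

Let $I_\ell$ be the sum of the capacities of the channels $\mathsf a^{(\ell)}$ over all $m$ positions. We claim that, for every $\ell$,

$$\epsilon n+I_\ell\le\kappa_0u^2dn. \tag{8}$$

This holds for $\ell=0$, because $I_0=0$ and $A'$ is large.

Assume (8) for some $\ell$. The channel decoder's input satisfies $I(\mathbf B;\mathbf O)\le I_\ell$. Withholding $O_j$ can only increase the mean-square error, so Lemma 2 shows that $\mathsf b_k^{(\ell+1)}$ has mmse at least $2\gamma$ for every large type. Its error probability is then at least $\gamma/2$. Hence it is degraded with respect to an erasure channel with erasure probability $\gamma$ [3, Ch. 4].

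Upgrade these channels to that erasure channel, and reveal the bits in $\mathcal T$. Define $D^+$ as $D$ with $S$ replaced by $S\cup\mathcal T$. This function is convex, and $0\le D^+\le D+|\mathcal T|$. As in (6), its derivative at $1-\gamma$ is the total extrinsic information outside $\mathcal T$. Integrating its tangent line over $[1-\gamma,1]$ and applying Lemma 3 gives

$$I_{\ell+1}\le|\mathcal T|+D^+_y(1-\gamma)\le|\mathcal T|+\frac{2(\bar D+|\mathcal T|)}{\gamma^2}\lesssim w^{-3}(\epsilon+s^{1+\eta})n. \tag{9}$$

For large $A'$, this proves (8) for $\ell+1$.

The degradation therefore holds in every round, and the source decoder's data satisfy

$$H(\mathbf W|\mathbf V,\mathbf O)\ge(r-s)n-(1-\gamma)m-|\mathcal T|\ge(\gamma r-s-\epsilon)n.$$

By (7), this is at least $\gamma rn/2$. Fano's inequality keeps $P_{\rm DE}$ bounded away from zero. ∎

*Proof of Theorem 2 (Converse):* We may assume $\Delta<r$. For $\Delta<\delta<s<r$, the region contains $(r-\delta,r)$ and $(r-s,r-s+\delta)$. Thus (3) holds with $d=s-\delta$, and it holds trivially if $s\le\delta$. Take $s=(w^5/(2A))^{1/\eta}$, with $A$ large enough that $s<r$, and let $\delta\downarrow\Delta$. We obtain

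$$\Delta+\zeta\ge\kappa w^\beta,\qquad\beta=5+5/\eta,$$

for a constant $\kappa\in(0,1)$. For a balanced scheme, take $w=1/K$, so that $\zeta=0$.

In general, order the fractions as $w_1\ge\dots\ge w_K$ and put $w_{K+1}=0$. Then $\Delta+Kw_{k+1}\ge\kappa w_k^\beta$ for each $k$. At the first $k$ with $Kw_{k+1}<\kappa w_k^\beta/2$, we have $\Delta\ge\kappa w_k^\beta/2$. The earlier indices satisfy $w_{j+1}\ge\kappa w_j^\beta/(2K)$, and $w_1\ge1/K$. Hence $\ln(1/w_k)\le\beta^K\ln(2K/\kappa)$, which gives the stated bound after enlarging $A$. ∎

*Proof of Theorem 3 (Converse):* For the DSBS, let $\delta\to0$ in Theorem 1. For erasure side information, repeat the proof of that theorem with $w=1$, so that $\gamma$ is a constant and $\mathcal T$ is empty. Use Lemma 4 to replace (9) by

$$I_{\ell+1}\le D_y(1-\gamma)\le\frac2\gamma D(1-\gamma/2)\lesssim\big(\epsilon+e^{-\gamma/(2\lambda)}\big)n.$$

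For small $s$ and $\delta$, this gives $d\lesssim\delta+e^{-\gamma/(2\lambda)}$. Now let $\delta\to0$ and recall that $\lambda\lesssim s$. ∎

## IV. Code Constructions

We use a standard random-coding fact.

**Lemma 5.** Let $\mathbf U$ be a binary string of length $O(n)$. Suppose that $\mathbf U$ and the decoder's side information consist of boundedly many independent i.i.d. sequences of fixed-length blocks. Let $\mathtt M$ be a uniformly random binary matrix with $n'=O(n)$ columns, and send $\mathbf U\mathtt M$ over a fixed BMS channel of capacity $c$. If $n'c$ exceeds the conditional entropy of $\mathbf U$ by $\Omega(n)$, then the expected block error probability of optimal decoding is $e^{-\Omega(n)}$. This remains true if one observation is withheld.

*Proof:* A uniform dither does not affect a symmetric channel, and it makes the codewords uniform and pairwise independent [15, Sec. 6.2]. The usual joint source-channel typicality argument, as in [2], needs only this. Chernoff bounds make its error terms exponentially small. Withholding one observation changes the margin by at most one bit. ∎

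Call a message channel *reliable* if its error probability is $e^{-\Omega(n)}$. By the union bound, reliable messages may be treated as correct for any fixed number of rounds. Each construction below makes finitely many demands on its random matrices, so Markov's inequality gives one choice that meets them all. With probability tending to one, the matrices have no forbidden zero rows or columns.

### A. Many Edge Types

The following staircase arrangement is in the spirit of diagonal layering [16], staggered codes [6] and universal polar codes [17].

*Proof of Theorem 2 (Achievability):* Let $Q=\lfloor K^{1/3}\rfloor$ and $L=\lfloor K/Q\rfloor$. Split $\mathbf W$ into $L$ segments and $\mathbf X$ into $L+Q-1$ segments, each as evenly as possible. Every type has $\lfloor rn/K\rfloor$ bits.

For $1\le j\le L$ and $1\le q\le Q$, type $(j,q)$ is a random linear hash of source segment $j$. The remaining types hold random parities that are never transmitted. Channel segment $i$ is a random linear encoding of the types with $j+q=i+1$.

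Fix $p\in\{1,\dots,Q\}$, and suppose that

$$h<\frac{prL}K,\qquad c>\frac{pr(L+Q-1)}K. \tag{10}$$

By Lemma 5, a source segment can be decoded from its types with $q\le p$. Likewise, the types with $q\le p$ in a channel segment can be decoded once its types with $q>p$ are known.

Suppose that channel segments $1,\dots,i-1$ have been decoded. The source decoder then recovers all segments $j\le i-p$ and sends reliable messages on their types with $q>p$. These include every type with $q>p$ in channel segment $i$, so that segment is decoded next. Each decoder outputs on different types from those it uses, so the messages are extrinsic. By induction, decoding succeeds.

Now let $h+\delta\le\min\{r,c\}$ with $\delta>2r/Q$, and take the least $p$ with $prL/K>h$. Since $QL>K-Q$, we have $p\le Q$. Moreover,

$$\frac{pr(L+Q-1)}K\le h+\frac rQ+\frac{rQ^2}K\le h+\frac{2r}Q<c.$$

Thus (10) holds. Choose matrices that work at one point just inside each of the finitely many corners in (10). By degradation, the resulting gap can be made at most any given number above $2r/Q$. Finally, $2r/Q<4K^{-1/3}$. ∎

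### B. One Edge Type

*Proof of Theorem 3 (Achievability):* Let $\pi(h)$ be the squared bias of a source bit given its side information. It equals $(1-2\rho)^2$ for the DSBS and $1-h$ for erasures. Squared biases multiply when independent bits are added.

Let $\delta\le s/2$ and $h_0=r-\delta$. For small $s$ we have $\pi(r-s)/\pi(h_0)-1\gtrsim s$. There is therefore an integer $j$, independent of $\delta$, with $2/r\le j\lesssim1/s$ and

$$\frac r4\,\pi(r-s)^j\ge\pi(h_0)^j. \tag{11}$$

*Codes.* Let $\mathbf P$ list the parities of $k=\lfloor n/(2j)\rfloor$ disjoint groups of $j$ source bits. Put $c_j=1-H(P_1|\mathbf V)$, evaluated at $h_0$. Let $\mathbf U$ consist of $\lfloor(1-\delta)kc_j/h_0\rfloor\le n/2$ further source bits.

The bin index has $m=\lfloor(r-\delta/4)n\rfloor$ bits. Its first $k$ bits are $\mathbf B'=\mathbf P\oplus\mathbf U\mathtt M$, with $\mathtt M$ random. Its other bits are a random linear hash of $\mathbf W$. The channel code is systematic, with $n-m$ random parity bits.

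*Decoding at $(h_0,r)$.* Since $m(1-r)<(n-m)r$ with a linear margin, the channel decoder recovers $\mathbf B$ unaided. Given $\mathbf V$, the string $\mathbf B'$ is $\mathbf U\mathtt M$ seen through a BMS channel of capacity $c_j$. Hence the source decoder recovers $\mathbf U$, and then $\mathbf P$. The remaining conditional entropy is

$$nh_0-k+\delta kc_j+O(1)\le m-k-\Omega(n),$$

so the hash reveals $\mathbf W$.

*Decoding at $(r-s,r-d)$, with $d\le r/2$.* The systematic bits give first-round messages of squared bias at least $r/2$, by (2). The source decoder thus sees $\mathbf U\mathtt M$ through a channel of capacity at least $(r/4)\pi(r-s)^j$. By (2) and (11), this is at least $c_j$, so the decoder recovers $\mathbf U$.

It can now predict each bit of $\mathbf B'$ as well as it can predict the corresponding bit of $\mathbf P$. Up to an exponentially small error, its messages therefore simulate a fixed BMS channel of squared bias at least $\pi(r)^j/(3j)$.

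Combine such a message with the systematic observation of the same bit. By (12) below and Pinsker's inequality, the entropy of that bit falls from $1-c$ to at most $1-c-\xi$, where $\xi\gtrsim\pi(r)^j/j$ does not depend on $\delta$. By Lemma 5, the second round recovers $\mathbf B$ if $m(1-c-\xi)<(n-m)c$ with a linear margin. This holds for $d=r\xi/2=e^{-O(1/s)}$. The source decoder then finishes as before. ∎

## Appendix A: Proof of Lemma 2

### 1) Preliminaries

We use two facts about a signal with finitely many values observed in Gaussian noise.

- The derivative of mutual information in the signal-to-noise ratio is $\operatorname{mmse}/(2\ln2)$ [18].
- If two functions of the signal are observed in independent noise at ratios $t$ and $\tau$, then the mutual information is jointly concave in $(t,\tau)$ [12, Thm. 5]. See also [14, proof of Prop. 2.1].

Let $X$ be a uniform bit, let $Y$ be its Gaussian observation at ratio $t\le t_0$, and let $O$ be a conditionally independent observation. Put $\nu=\mathbb E[X|Y]$ and $\mu=\mathbb E[X|O]$. Then

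$$\mathbb E[X|Y,O]-\nu=\frac{\mu(1-\nu^2)}{1+\mu\nu}.$$

The pair $(Y,O)$ has density $1+\mu\nu\le2$ with respect to the product of its marginals. Hence

$$\mathbb E\big(\mathbb E[X|Y,O]-\nu\big)^2\ge\tfrac12\,\mathbb E\mu^2\;\mathbb E(1-\nu^2)^2\ge2\kappa_1\mathbb E\mu^2, \tag{12}$$

where $\kappa_1=\operatorname{mmse}(X|Y_{t_0})^2/4$.

### 2) Revealing the bits in $\mathcal J$

Define

$$F(t)=nC(t)-I(\mathbf X;\mathbf Y_t|\mathbf B_{\mathcal J}),\qquad \mu_i=\mathbb E[X_i|\mathbf Y_{\sim i},\mathbf B_{\mathcal J}].$$

Each $X_i$ is uniform, so the chain rule, data processing and (2) give

$$F(t)=\sum_iI(Y_i;Y_1,\dots,Y_{i-1},\mathbf B_{\mathcal J})\le\sum_i\mathbb E\mu_i^2.$$

The derivative formula and (12) now give $F'\ge\kappa_1F$ on $[0,t_0]$. Also, $F(t_0)\ge rn-(m-|\mathcal J|)\ge|\mathcal J|$. For $0<L\le\min\{1,t_0\}$, it follows that

$$F(t_0)-F(t_0-L)\ge(1-e^{-\kappa_1L})|\mathcal J|\ge\kappa_1L|\mathcal J|/2.$$

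Let $\mathbf Z_\tau$ be an independent Gaussian observation of $\mathbf B_{\mathcal J}$ at ratio $\tau$, and define the convex function

$$R(t,\tau)=H(\mathbf B|\mathbf Y_t,\mathbf Z_\tau).$$

By (4), $R(t_0,0)\le\epsilon n$ and $R(t,0)\ge n(r-C(t)-\epsilon)$.

We have $H(\mathbf B|\mathbf Y_t,\mathbf B_{\mathcal J})=m-|\mathcal J|-nC(t)+F(t)$, which is at most $\epsilon n$ at $t_0$. The Bhattacharyya bound gives $H(\mathbf B_{\mathcal J}|\mathbf Z_T)\le|\mathcal J|e^{-T/2}$. With $T=2\ln(4/(\kappa_1L))$, these bounds yield

$$R(t_0-L,T)\le\epsilon n+n\big(r-C(t_0-L)\big)-\kappa_1L|\mathcal J|/4.$$

### 3) Interpolation

Let $A_1\ge1$ bound $|C''|$ on $[t_0/2,t_0]$, and set

$$\kappa_2=\min\{t_0/2,\ \kappa_1/(8A_1)\},\qquad L=\kappa_2u.$$

For the ratio $t$ in the lemma, put $x=\min\{t_0-t,L\}$ and $\lambda=x/L$. Since $C'\le1$, we have $x\ge\kappa_2ud$. Comparing average slopes gives

$$\lambda\big(r-C(t_0-L)\big)\le r-C(t_0-x)+A_1xL.$$

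Apply convexity of $R$ between $(t_0,0)$ and $(t_0-L,T)$. Since $A_1Ln\le\kappa_1|\mathcal J|/8$,

$$I(\mathbf B;\mathbf Z_{\lambda T}|\mathbf Y_{t_0-x})=R(t_0-x,0)-R(t_0-x,\lambda T)\ge\kappa_1x|\mathcal J|/8-2\epsilon n.$$

On the other hand, the chain rule and the derivative formula give

$$I(\mathbf B;\mathbf Z_{\lambda T}|\mathbf Y_{t_0-x})\le I(\mathbf B;\mathbf O)+\lambda T\sum_{j\in\mathcal J}\operatorname{mmse}(B_j|\mathbf Y_{t_0-x},\mathbf O).$$

If $\kappa_0\le\kappa_1\kappa_2/32$, then the hypothesis implies $2\epsilon n+I(\mathbf B;\mathbf O)\le\kappa_1x|\mathcal J|/16$. The average mmse is therefore at least

$$\frac{\kappa_1L}{16T}\gtrsim\frac u{\ln(2/u)}\gtrsim u^{3/2}.$$

It is no smaller at $t\le t_0-x$. Decreasing $\kappa_0$ if necessary completes the proof. ∎

## Appendix B: Proof of Lemma 3

### 1) Preliminaries

Put $\theta=1-2\rho$, and let $\theta_0$ be its value at $h=r$. Let $x^*=(1-\theta_0)/2$. Estimates with implied constants are taken on $[\theta_0,\theta_0+x^*]$, where $\theta$ is bounded away from $0$ and $1$. Subscripts $\theta$ and $y$ denote partial derivatives.

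We use $i,i'$ for source positions, $j,j'$ for bin positions, and $k,l$ for positions of either kind. Write $U_i=W_i$ and $U_j=B_j$. The observation at $i$ is $V_i$. The observation at $j$ is $B_j$ if $j\in S$, and an erasure otherwise.

Let $\mu_k$ be the posterior mean of $U_k$ given all observations except the one at $k$. Let $\langle\cdot\rangle_{kl}$ denote posterior expectation without the observations at $k$ and $l$. Define

$$\chi_{kl}=\langle U_kU_l\rangle_{kl}-\langle U_k\rangle_{kl}\langle U_l\rangle_{kl},\qquad M=\sum_j\mathbb E\mu_j^2.$$

By (6) and the entropy bounds in (2), $M/2\le D_y\le M$.

### 2) Derivatives

Temporarily give each source position its own parameter $\theta_i$. The redundancy $D$ is the divergence of $(\mathbf V,\mathbf B_S)$ from the uniform law, averaged over $S$. By the chain rule, it depends on $\theta_i$ only through the expected divergence of a bit of mean $\theta_i\mu_i$. Hence it is convex in $\theta_i$, and

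$$\frac{\partial D}{\partial\theta_i}=\frac{\mathbb E[\mu_i\operatorname{artanh}(\theta_i\mu_i)]}{\ln2}\gtrsim\mathbb E\mu_i^2.$$

For $i\ne i'$, put

$$q(v,v')=\big\langle(1+\theta_ivW_i)(1+\theta_{i'}v'W_{i'})\big\rangle_{ii'}.$$

The part of $D\ln2$ that depends on $(\theta_i,\theta_{i'})$ is $\mathbb E\operatorname{av}[q\ln q]$, where $\operatorname{av}$ averages over $v,v'=\pm1$. Let $q_1,q_2,q_{12}$ denote $q$ with its first, second or both arguments negated, and let $z=q_1q_2/q$. Use $\theta_i\,\partial q/\partial\theta_i=(q-q_1)/2$, its analogue for $i'$, and the invariance of $\operatorname{av}$ under sign changes. These give

$$\begin{aligned}
4\theta_i\theta_{i'}\frac{\partial^2\operatorname{av}[q\ln q]}{\partial\theta_i\,\partial\theta_{i'}}
&=\operatorname{av}\Big[\frac{(q-q_1)(q-q_2)}q+(q-q_1-q_2+q_{12})\ln q\Big]\\
&=\operatorname{av}\Big[q_{12}\ln\frac{q_{12}}z-q_{12}+z\Big].
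\end{aligned}$$

The last expression is nonnegative, so $D$ is convex and nondecreasing in $\theta$ on $[\theta_0,1)$.

On our smaller interval, $q_{12}$ and $z$ lie in a fixed compact subset of $(0,\infty)$. The last integrand is therefore $\gtrsim(q_{12}-z)^2$. Direct expansion gives $q_{12}-z=4\theta_i\theta_{i'}vv'\chi_{ii'}/q$. We conclude that

$$D_\theta+D_{\theta\theta}\gtrsim\sum_i\mathbb E\mu_i^2+\sum_{i\ne i'}\mathbb E\chi_{ii'}^2. \tag{13}$$

For a mixed pair $(i,j)$, write $\alpha=\langle W_i\rangle_{ij}$ and $\alpha'=\langle B_j\rangle_{ij}$. Bayes' rule gives

$$\mu_j=\alpha'+\frac{\theta_i\chi_{ij}(V_i-\theta_i\alpha)}{1-\theta_i^2\alpha^2},\qquad
\mu_i=\alpha+\mathbb 1\{j\in S\}\frac{B_j\chi_{ij}}{1+B_j\alpha'}. \tag{14}$$

The last denominator is positive, because the true source word has positive posterior probability. From (14),

$$\mathbb E\mu_j^2=\mathbb E\Big[\alpha'^2+\frac{\theta_i^2\chi_{ij}^2}{1-\theta_i^2\alpha^2}\Big].$$

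The law of $(\alpha,\alpha',\chi_{ij})$ does not involve $\theta_i$. Differentiating and summing therefore gives

$$0\le M_\theta\lesssim\sum_{i,j}\mathbb E\chi_{ij}^2.$$

### 3) A correlation inequality

Condition on $\mathbf W$. The variables

$$\xi_i=V_iW_i-\theta,\qquad\xi_j=\mathbb 1\{j\in S\}-y$$

are independent, centred and two-valued. Their variances are $\sigma_i^2=1-\theta^2$ and $\sigma_j^2=\omega\triangleq y(1-y)$. Any function of them is affine in each $\xi_k$, and we write $\partial_k$ for its slope.

The function $f_k=U_k\mu_k$ does not depend on $\xi_k$. Expanding $f_k$ in $\xi_l$ and $f_l$ in $\xi_k$ gives the standard identity (see, e.g., [19])

$$\mathbb E[f_k\xi_k\,f_l\xi_l]=\sigma_k^2\sigma_l^2\,\mathbb E[\partial_lf_k\,\partial_kf_l],\qquad k\ne l.$$

We apply it to $\Phi=\sum_if_i\xi_i$ and $\Psi=\sum_jf_j\xi_j$.

First, the left formula in (14) also holds for two source positions, and it shows that $|\partial_{i'}f_i|\lesssim|\chi_{ii'}|$. By (13),

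$$\mathbb E\Phi^2\lesssim D_\theta+D_{\theta\theta}.$$

Second, orthogonality of martingale increments gives $M_y=\sum_{j\ne j'}\mathbb E(\partial_{j'}f_j)^2\ge0$. Hence

$$\mathbb E\Psi^2\le\omega M+\omega^2M_y.$$

Third, (14) gives

$$\partial_jf_i\,\partial_if_j=\frac{\theta\chi_{ij}^2}{(1+B_j\alpha')(1-\theta^2\alpha^2)}\ge\frac\theta2\chi_{ij}^2,$$

so $\mathbb E[\Phi\Psi]\gtrsim\omega M_\theta$.

The Cauchy-Schwarz inequality now yields

$$(\omega M_\theta)^2\lesssim(D_\theta+D_{\theta\theta})(\omega M+\omega^2M_y). \tag{15}$$

### 4) Averaging over the erasure rate

For $\theta=\theta_0+x$, define

$$\varphi(x)=\frac{\bar D}n,\qquad\psi(x)=\frac1n\int_0^1\omega M\,dy,\qquad p=\varphi+\varphi'.$$

The function $\varphi$ is convex and nondecreasing, with values in $[0,1]$. By (5), $\varphi(0)\le\epsilon$. Convexity on $[0,2x^*)$ gives $p(x^*)\lesssim1$.

We have $\bar D=\int_0^1(1-y)D_y\,dy$. Since $M$ is nondecreasing in $y$, Chebyshev's integral inequality gives $\int\omega M\ge\frac13\int(1-y)M$. Together with $M/2\le D_y\le M$, this shows that

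$$\varphi/3\le\psi\le2\varphi. \tag{16}$$

Integration by parts gives $\int\omega^2M_y\le2\int\omega M$. Integrate the square root of (15) over $y$, and apply Cauchy-Schwarz again. Wherever $\psi>0$, we obtain

$$(\sqrt\psi)'\lesssim\sqrt{p'}. \tag{17}$$

### 5) Growth of the redundancy

Let $x$ correspond to $h=r-s$. Then $x\lesssim s$, so it suffices to prove $\varphi(x)\lesssim\epsilon+x^{1+\eta}$. We may assume that $x\le x^*/2$ and $\varphi(x)>2\epsilon$.

For $z\in[x,x^*]$, convexity and $x^*\le1/2$ give

$$\varphi(z)\ge\frac z{2x}\varphi(x),\qquad\varphi'(z)\ge\frac{\varphi(z)}{2z}\ge\varphi(z).$$

In particular, $\varphi'\ge p/2$ on this interval. Define $z_\ell$ by $\varphi(z_\ell)=24^\ell\varphi(x)$. This point exists in $[x,x^*]$ whenever $2\cdot24^\ell x\le x^*$.

By (16), $\sqrt\psi$ increases by at least $\sqrt{2\varphi(z_\ell)}$ between $z_\ell$ and $z_{\ell+1}$. Integrating (17) and applying Cauchy-Schwarz gives

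$$\varphi(z_\ell)\lesssim(z_{\ell+1}-z_\ell)\big(p(z_{\ell+1})-p(z_\ell)\big).$$

Convexity also gives

$$z_{\ell+1}-z_\ell\le\frac{23\varphi(z_\ell)}{\varphi'(z_\ell)}\le\frac{46\varphi(z_\ell)}{p(z_\ell)}.$$

Hence $p(z_{\ell+1})\ge(1+\kappa_3)p(z_\ell)$ for a constant $\kappa_3>0$.

There are at least $\lfloor\log_{24}(x^*/(2x))\rfloor$ such steps, and $p(x^*)\lesssim1$. Thus $p(x)\lesssim x^\eta$, where $\eta=\min\{1,\log_{24}(1+\kappa_3)\}$. Finally,

$$\varphi(x)\le\varphi(0)+x\varphi'(x)\lesssim\epsilon+x^{1+\eta}.$$

∎

## References

[1] R. Timo, G. Lechner, L. Ong and S. J. Johnson, "Multi-way relay networks: orthogonal uplink, source-channel separation and code design," arXiv:1210.0271, 2012.

[2] E. Tuncel, "Slepian-Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[3] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

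[4] O. Etesami and A. Shokrollahi, "Raptor codes on binary memoryless symmetric channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 5, 2006.

[5] A. Yedla, H. D. Pfister and K. R. Narayanan, "Can iterative decoding for erasure correlated sources be universal?" arXiv:0910.1123.

[6] A. Yedla, H. D. Pfister and K. R. Narayanan, "Code design for the noisy Slepian-Wolf problem," arXiv:1201.0409.

[7] A. Yedla, H. D. Pfister and K. R. Narayanan, "Universality for the noisy Slepian-Wolf problem via spatial coupling," arXiv:1105.6374.

[8] "Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation," arXiv:2612.39978.

[9] A. Ashikhmin, G. Kramer and S. ten Brink, "Extrinsic information transfer functions: model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, 2004.

[10] M. Peleg, A. Sanderovich and S. Shamai, "On extrinsic information of good codes operating over memoryless channels with incremental noisiness," in *IEEE Conv. Electrical and Electronics Engineers in Israel*, 2006.

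[11] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263.

[12] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

[13] S. Dughmi, T. Roughgarden and Q. Yan, "From convex optimization to randomized mechanisms: toward optimal combinatorial auctions," in *Proc. ACM STOC*, 2011.

[14] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," arXiv:2304.05129.

[15] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[16] G. J. Foschini, "Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas," *Bell Labs Tech. J.*, vol. 1, no. 2, 1996.

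[17] S. H. Hassani and R. Urbanke, "Universal polar codes," in *Proc. IEEE ISIT*, 2014.

[18] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[19] N. Privault, "Stochastic analysis of Bernoulli processes," *Probability Surveys*, vol. 5, 2008.
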